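\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ind}{\operatorname{index}}

\begin{document}
\title{Marginal Likelihood Integrals, \\ One Line at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Sturmfels and Xu expressed the marginal likelihood of a mixture of
independence models as a sum over the lattice points of a zonotope.
We derive their formula, for uniform and Dirichlet priors together, by
differentiating one monomial along an edge of the parameter polytope.
Dirichlet's integral is not needed. We also prove their bounds on the
number of terms by a short induction, without tiling the zonotope.
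\end{abstract}

\section{Introduction}

Bayesian model comparison requires the average of a likelihood function
over a prior. For mixtures of discrete independence models this average
has a closed form. As a small instance, suppose that we pick one of two
biased coins and toss it twice, and that three repetitions of this
experiment give the outcomes $00$, $01$ and $11$. Under the uniform prior,
the probability of this sequence is
\begin{equation}\label{coins}
\int_{\Theta}
(\sigma_0\theta_0^2+\sigma_1\rho_0^2)
(\sigma_0\theta_0\theta_1+\sigma_1\rho_0\rho_1)
(\sigma_0\theta_1^2+\sigma_1\rho_1^2)\,d\sigma\,d\theta\,d\rho
\,\,=\,\,\frac{19}{1890},
\end{equation}
where each of $\sigma,\theta,\rho$ ranges over the probability
distributions on $\{0,1\}$.

The main theorem of Lin, Sturmfels and Xu \cite[Theorem 3.2]{LSX}
evaluates all integrals of this kind, and \cite[Corollary 5.1]{LSX}
extends it to Dirichlet priors. Closely related formulas appear in
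\cite{Fe, LMMR, RM}. In \cite{LMMR, LSX, RM} the likelihood is expanded
into monomials, and each monomial is integrated by quoting Dirichlet's
evaluation of the multivariate beta integral. That evaluation is the one
step which is not bookkeeping.

Our proof keeps the expansion and dispenses with the evaluation. A prior
has total mass one, so only \emph{ratios} of monomial integrals matter.
The ratio for two neighboring exponents comes from the fundamental theorem
of calculus, applied on the lines parallel to an edge of $\Theta$. This is
a classical device for Euler's beta integral \cite[\S 1.1]{AAR}, and it
works directly on $\Theta$. The resulting proof uses no gamma integral, no
Jacobian and no induction on the dimension. For this theorem the saving is
modest, since the earlier proof is already short if Dirichlet's integral
is taken for granted.

The second theorem of that paper \cite[Theorem 3.5]{LSX} bounds the number
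of monomials. It is stated there without proof, with a pointer to the
methods of Stanley \cite{St}. We prove it from scratch, again by working
on parallel lines.

Section 2 fixes the notation and contains all the calculus that we need.
The formula is derived in Section 3 and the bounds in Section 4. In
Section 5 we compare both arguments with their predecessors.

\section{Mixture Models and their Priors}

We adopt the setting of \cite{LSX}. Fix positive integers
$s_1,\ldots,s_k$ and $t_1,\ldots,t_k$. There are $k$ groups of random
variables, and group $i$ consists of $s_i$ identically distributed
variables with values in $\{0,\ldots,t_i\}$. A \emph{state} assigns a
value to every variable. We number the states $v=1,\ldots,n$ and put
$d=\sum_i (t_i+1)$. A vector $b\in\R^d$ is written
$b=(b^{(1)},\ldots,b^{(k)})$ with $b^{(i)}\in\R^{t_i+1}$, and $|\cdot|$
denotes the sum of the coordinates of a vector. Let $a_v\in\N^d$ record
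how often each value occurs in each group in the state $v$, and let $A$ be
the matrix with columns $a_1,\ldots,a_n$. Every column has the coordinate
sum $a=s_1+\cdots+s_k$.

Let $\Delta_t\subset\R^{t+1}$ be the probability simplex and
$P=\Delta_{t_1}\times\cdots\times\Delta_{t_k}$. In the independence model
with parameter $\theta\in P$, the state $v$ has probability
$\theta^{a_v}$. The mixture of two such models has parameters
$$ x\,=\,(\sigma,\theta,\rho)\,\,\in\,\,\Theta\,=\,\Delta_1\times P\times P. $$
For data $U\in\N^n$ of sample size $N=|U|$, its likelihood function is
$$
{\bf L}_U(x)\,=\,\frac{N!}{U_1!\cdots U_n!}\,f_U(x),
\qquad\text{where}\quad
f_U(x)\,=\,\prod_{v=1}^n(\sigma_0\theta^{a_v}+\sigma_1\rho^{a_v})^{U_v}.
$$

Let $dx$ be Lebesgue probability measure on $\Theta$. For a vector
$\omega=(\alpha,\beta,\gamma)$ of positive reals, indexed like
$x=(\sigma,\theta,\rho)$, we set
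$$ I(\omega)\,\,=\,\,\int_\Theta x^{\omega-1}\,dx,
\qquad\text{where}\quad x^{\omega-1}=\prod_j x_j^{\omega_j-1}. $$
This is finite: on the region where a specified coordinate of each simplex
is the largest, those coordinates are bounded away from zero, and the
remaining factors $x_j^{\omega_j-1}$ are integrable over $[0,1]$. The
\emph{Dirichlet prior} with parameter $\omega$ is the probability measure
$x^{\omega-1}dx/I(\omega)$, and $\omega=(1,\ldots,1)$ gives the uniform
prior. We write ${\rm E}$ for expectation under the prior. The
\emph{marginal likelihood} is ${\rm E}[{\bf L}_U]$.

The coordinates of $x$ fall into $2k+1$ \emph{blocks}, one for each simplex
in the product $\Theta$. For a block $B$ we write
$\omega_B=(\omega_j)_{j\in B}$, and $e_j$ denotes the $j$-th unit vector.
The following identity is Laplace's rule of succession.

\begin{lemma}\label{succession}
If $j$ lies in the block $B$, then
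$\,\displaystyle I(\omega+e_j)=\frac{\omega_j}{|\omega_B|}\,I(\omega)$.
\end{lemma}

\begin{proof}
Let $l\in B$ with $l\neq j$, and cut the relative interior of $\Theta$
into chords parallel to $e_j-e_l$. Along a chord only $x_j$ and $x_l$
vary, with $x_j=0$ at one end and $x_l=0$ at the other. The monomial
$x_jx_l\,x^{\omega-1}$ vanishes at both ends because
$\omega_j,\omega_l>0$. Hence its derivative
$$ (\partial_j-\partial_l)\bigl(x_jx_l\,x^{\omega-1}\bigr)
\,\,=\,\,(\omega_jx_l-\omega_lx_j)\,x^{\omega-1} $$
has integral zero over each chord, and so over $\Theta$. This says that
$$ \omega_j\,I(\omega+e_l)\,\,=\,\,\omega_l\,I(\omega+e_j), $$
which is also true for $l=j$. Sum over $l\in B$ and use
$\sum_{l\in B}x_l=1$.
\end{proof}

\section{Summation over Subsamples}

Let $(y)_m=y(y+1)\cdots(y+m-1)$ denote the rising factorial, with
$(y)_0=1$. For vectors $y\in\R_{>0}^{t+1}$ and $u\in\N^{t+1}$ we abbreviate
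$$ R(y;u)\,\,=\,\,\frac{(y_0)_{u_0}\cdots(y_t)_{u_t}}{(|y|)_{|u|}}. $$
Raising the exponents one unit at a time, we obtain from
Lemma \ref{succession} the expectation of every monomial:
\begin{equation}\label{moment}
{\rm E}[x^u]\,\,=\,\,\frac{I(\omega+u)}{I(\omega)}
\,\,=\,\,\prod_B R(\omega_B;u_B)
\qquad\text{for all } u\in\N^{2d+2}.
\end{equation}

It remains to list the monomials of $f_U$. Let $\LL=\Z A$ be the lattice
generated by the columns of $A$, and define a zonotope and a multiplicity by
$$ Z_A(U)\,=\,\sum_{v=1}^n U_v\cdot[0,a_v],
\qquad
\phi_A(b,U)\,=\sum_{\substack{m\in\N^n,\ m\leq U\\ Am=b}}\,
\prod_{v=1}^n\binom{U_v}{m_v}. $$
The product $f_U$ has one factor for each of the $N$ observations. To
multiply it out, we choose the subsample whose factors contribute their
first summand. There are $\prod_v\binom{U_v}{m_v}$ subsamples with $m_v$
observations in each state $v$. Each yields the monomial
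$\sigma_0^{|m|}\sigma_1^{N-|m|}\theta^b\rho^c$, where $b=Am$ and $c=AU-b$.
Here $b\in Z_A(U)\cap\LL$, and $|b|=a|m|$ and $|c|=a(N-|m|)$. Therefore
\begin{equation}\label{expansion}
f_U\,\,=\sum_{\substack{b\in Z_A(U)\cap\LL\\ c=AU-b}}
\phi_A(b,U)\,\sigma_0^{|b|/a}\sigma_1^{|c|/a}\,\theta^b\rho^c .
\end{equation}
Applying (\ref{moment}) to each term of (\ref{expansion}) completes the
proof of the main theorem.

\begin{thm}[Lin, Sturmfels and Xu]\label{main}
For all data $U\in\N^n$ and all positive real Dirichlet parameters
$(\alpha,\beta,\gamma)$, the marginal likelihood is
$$
\frac{N!}{U_1!\cdots U_n!}
\sum_{\substack{b\in Z_A(U)\cap\LL\\ c=AU-b}}\!\!
\phi_A(b,U)\,R\Bigl(\alpha;\bigl(\tfrac{|b|}{a},\tfrac{|c|}{a}\bigr)\Bigr)
\prod_{i=1}^k R(\beta^{(i)};b^{(i)})\,R(\gamma^{(i)};c^{(i)}).
$$
\end{thm}

For the uniform prior we have $(1)_m=m!$ and $(t+1)_m=(m+t)!/t!$, so the
summand indexed by $b$ reads
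$$
\phi_A(b,U)\,\frac{(|b|/a)!\,(|c|/a)!}{(N+1)!}\,
\prod_{i=1}^k
\frac{t_i!\,b^{(i)}_0!\cdots b^{(i)}_{t_i}!}{(|b^{(i)}|+t_i)!}\cdot
\frac{t_i!\,c^{(i)}_0!\cdots c^{(i)}_{t_i}!}{(|c^{(i)}|+t_i)!}.
$$
This is \cite[Theorem 3.2]{LSX}. For general priors, writing $(y)_m$ as
$\Gamma(y+m)/\Gamma(y)$ puts Theorem \ref{main} in the notation of
\cite[Corollary 5.1]{LSX}. The form above shows that the marginal
likelihood is rational whenever $\alpha,\beta,\gamma$ are.

\begin{example}\label{coinexample}
In (\ref{coins}) we have $k=1$, $s_1=2$ and $t_1=1$. The observed columns
are $(2,0)$, $(1,1)$ and $(0,2)$. The subsamples of size at most one
contribute the following expectations, under the uniform prior and under
the prior with all parameters equal to $1/2$.
\begin{center}
\begin{tabular}{cccc}
\hline
$b$ & $c$ & all $\omega_j=1$ & all $\omega_j=1/2$\\
\hline
$(0,0)$ & $(3,3)$ & $1/560$  & $25/2^{14}$\\
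$(2,0)$ & $(1,3)$ & $1/720$  & $15/2^{14}$\\
$(1,1)$ & $(2,2)$ & $1/2160$ & $3/2^{14}$\\
$(0,2)$ & $(3,1)$ & $1/720$  & $15/2^{14}$\\
\hline
\end{tabular}
\end{center}
Their complements contribute the same amounts. Hence ${\rm E}[f_U]$ equals
$19/1890$ for the first prior and $29/4096$ for the second. \qed
\end{example}

\section{Counting the Terms}

The monomials that occur in (\ref{expansion}) are indexed by the set
$M_A(U)$ of all $b$ with $\phi_A(b,U)\neq 0$. These are the subset sums of
the list in which $a_v$ is repeated $U_v$ times. We shall count the subset
sums of an arbitrary list.

Let $L$ be a lattice spanning a real vector space $V$, and let
$W=(w_1,\ldots,w_N)$ be a list of vectors in $L$. Its sublists are
distinguished by the positions of their entries. Let $M(W)$ be the set of
sums of sublists, and let $Z(W)=\sum_r[0,w_r]$. For a linearly independent
sublist $S$ we put $\ind(S)=[\R S\cap L:\Z S]$. The empty sublist is
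independent and has index $1$. The equality in the next lemma is Stanley's
formula \cite[Theorem 2.2]{St}, which we prove along the way.

\begin{lemma}\label{count}
With $S$ ranging over the independent sublists of $W$, we have
$$ \#M(W)\,\geq\,\sum_S 1
\qquad\text{and}\qquad
\#(Z(W)\cap L)\,=\,\sum_S\ind(S). $$
\end{lemma}

\begin{proof}
We use induction on $N$, for all lattices at once. For $N=0$ all four
numbers are $1$. Let $W=(W',w)$. Deleting a zero vector changes none of
the numbers, so we may assume $w\neq0$. Put $g=\ind(w)$, so that $w/g$
generates $\R w\cap L$. A bar denotes the image in $V/\R w$, whose points
are the lines parallel to $w$. Since $w/g$ extends to a basis of $L$, the
group $\overline L$ is a lattice.

The lines that meet $M(W')$ are the points of $M(\overline{W'})$. On each
of them, take the last point of $M(W')$ in the direction $w$ and add $w$.
The result lies in $M(W)$ but not in $M(W')$. Hence
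\begin{equation}\label{recM}
\#M(W)\,\,\geq\,\,\#M(W')+\#M(\overline{W'}).
\end{equation}

The lines that meet both $Z(W)$ and $L$ are the points of
$Z(\overline{W'})\cap\overline L$. Each meets $Z(W')$ in a segment
$[p,q]$, oriented along $w$ and possibly a point, and it meets $Z(W)$ in
$[p,q+w]$. The lattice points on the line are spaced $w/g$ apart, so
exactly $g$ of them lie in $(q,q+w]$. Hence
\begin{equation}\label{recZ}
\#(Z(W)\cap L)\,\,=\,\,\#(Z(W')\cap L)
+g\cdot\#(Z(\overline{W'})\cap\overline L).
\end{equation}

The independent sublists of $W$ are those of $W'$, together with the lists
$(S,w)$ for which $\overline S$ is an independent sublist of
$\overline{W'}$. For the latter,
$$ \ind(S,w)\,\,=\,\,g\cdot\ind(\overline S). $$
Indeed, the preimages in $L$ of $\R\overline S\cap\overline L$ and
$\Z\overline S$ are $(\R S+\R w)\cap L$ and $\Z S\oplus\Z(w/g)$, and the
last group contains $\Z S\oplus\Z w$ with index $g$. Both claims now
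follow by applying the induction hypothesis to the right-hand sides of
(\ref{recM}) and (\ref{recZ}).
\end{proof}

\begin{thm}[{\cite[Theorem 3.5]{LSX}}]\label{bounds}
Let $S$ range over the subsets of $\{1,\ldots,n\}$ that label linearly
independent columns of $A$, with indices taken in $\LL$. Then
$$ \sum_S\,\prod_{v\in S}U_v\,\,\leq\,\,\#M_A(U)\,\,\leq\,\,
\#(Z_A(U)\cap\LL)\,\,=\,\,\sum_S\ind(S)\prod_{v\in S}U_v. $$
\end{thm}

\begin{proof}
Apply Lemma \ref{count} to $L=\LL$ and the list $W$ with $U_v$ copies of
each $a_v$. Then $M(W)=M_A(U)$ is contained in
$Z(W)\cap L=Z_A(U)\cap\LL$. An independent sublist of $W$ is a choice of
$S$ together with one of the $U_v$ copies of $a_v$ for each $v\in S$.
\end{proof}

\begin{example}
In Example \ref{coinexample}, the lattice $\LL$ consists of the integer
vectors with even coordinate sum. There are seven independent sublists.
The pair $(2,0),(0,2)$ has index $2$ and the others have index $1$. The
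bounds are $7$ and $8$, and the integrand in (\ref{coins}) has $8$
monomials. \qed
\end{example}

\begin{remark}
It was conjectured in \cite[Remark 3.6]{LSX} that the upper bound is
attained whenever all $U_v$ are positive. A theorem of Liu shows that this
can fail. For $s=(1,1,1)$, $t=(4,5,5)$ and $U=(1,\ldots,1)$, the set
$M_A(U)$ consists of the degree sequences of $3$-partite $3$-uniform
hypergraphs with parts of sizes $5,6,6$. By \cite[Theorem 3.2]{Liu}, this
set is not the intersection of a lattice with a convex polytope. \qed
\end{remark}

\section{Back to the Earlier Proofs}

The expansion (\ref{expansion}) is that of \cite{LSX}. Reading it as a sum
over subsamples, grouped by sufficient statistic, follows Fearnhead
\cite{Fe} and Lee, Marin, Mengersen and Robert \cite[\S 2.4]{LMMR}; see
also \cite{RM}. Our proof differs in the integration step, where
\cite{LMMR, LSX, RM} rely on the identity
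\begin{equation}\label{dirichlet}
\int_{\Delta_t}\theta^{y-1}\,d\theta\,\,=\,\,
\frac{t!\,\Gamma(y_0)\cdots\Gamma(y_t)}{\Gamma(|y|)}.
\end{equation}
The usual proofs of (\ref{dirichlet}) either change variables in a product
of gamma integrals over the orthant, or reduce by induction on $t$ to
Euler's beta integral, which must then be evaluated. For integer exponents
one can also count the orderings of random points in an interval, in the
manner of Bayes' billiard table, but that count does not cover real
Dirichlet parameters.

Lemma \ref{succession} replaces these arguments. Its statement is
classical, and on a single segment so is its proof: it is the recurrence
for the beta integral in \cite[\S 1.1]{AAR}, from which the value of that
integral is then obtained by a limit. What we add is the observation that
the recurrence can be proved just as quickly on all of $\Theta$, and that
Theorem \ref{main} needs nothing more. The constant $I(\omega)$ is never
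evaluated, and neither is the volume of a simplex.

Stanley's formula is usually deduced from Shephard's tiling of a zonotope
by parallelepipeds \cite{Sh, St}. The argument closest to ours is Moci's
deletion and restriction proof \cite[\S 4]{Mo}, which uses the
decomposition behind (\ref{recZ}) and attributes it to
\cite[\S 2.3]{DP}. Moci's induction stops at parallelepipeds, whose
lattice points are then counted face by face. In Lemma \ref{count} the
induction runs down to the empty list, so that this case disappears and no
tiling is constructed. The inequality (\ref{recM}) is the familiar
deletion and contraction step for subset sums. For graphs the resulting
lower bound is an equality, namely the equality between the numbers of
score vectors and forests \cite{KW}.

\end{document}
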